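# Fast Gibbs Sampling and a Barrier for Stochastic Localization in Spike-and-Slab Regression with Clustered Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Localization reduces sampling to mean estimation, and it has been proposed in place of Gibbs sampling for poorly conditioned regression problems. We construct an example in which the comparison goes the other way. It has a Gaussian spike-and-slab prior, clusters of nearly collinear columns, and dimension $p$ equal to a large fixed power of the sparsity $k$. A Gibbs sampler with swap moves reaches the posterior from a cold start in $O(\log p)$ sweeps. Yet in an explicit window of times, no polynomial-time algorithm approximates the localization drift asymptotically better than the zero vector, assuming that a partite form of negative-spike sparse PCA is hard. For a limiting form of the posterior, we prove the corresponding bound unconditionally against estimators of coordinate degree $o(k)$. The window is sharp up to a margin that vanishes as $\log k/\log p\to0$.

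## 1. Introduction

We ask whether estimating the mean of a tilted posterior can be harder than sampling from the posterior itself. The setting is that of Jiang [11]. The data are $y=X\beta^*+\sigma\epsilon$, with $X\in\mathbb R^{n\times p}$, $\epsilon\sim\mathcal N(0,I_n)$ and a $k$-sparse $\beta^*$. The target is

$$\pi(\beta,z\mid y)\propto\mathcal N(y;X_z\beta_z,\sigma^2I_n)\prod_{j=1}^p\big(q\,\mathcal N(\beta_j;0,\tau_1^2)\big)^{z_j}\big((1-q)\,\mathcal N(\beta_j;0,\tau_0^2)\big)^{1-z_j},\tag{1.1}$$

where $q/(1-q)=p^{-1-\delta}$, $\tau_1=\sigma p/\sqrt n$ and $\tau_0=\sigma/\sqrt n$. Stochastic Localization [6] samples from $\pi$ by simulating

$$d\theta_t=a(\theta_t,t)\,dt+dB_t,\qquad \theta_0=0,\qquad a(\theta,t)=\mathbb E_{\beta\sim\pi}[\beta\mid t\beta+W_t=\theta],\tag{1.2}$$

with $B,W$ Brownian motions. The solution has the law of $t\beta+W_t$.

In [11], the guarantee for Gibbs sampling depends exponentially on the coherence of $X$ and the guarantee for (1.2) does not. This suggests using (1.2) for strongly correlated columns. However, the approximation of the drift in [11] relies on a restricted eigenvalue condition, under which $\pi$ concentrates on one model. The following example shows what can happen without that condition, even when sampling is easy.

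**Assumption 1.1 (Clustered design).** Fix $\alpha,\rho,\delta>0$ with $\alpha(2\rho+5\rho^2)\le1/2$, and put

$$\lambda_1=2-\alpha\log(1+\rho)\ <\ \lambda_2=2-\frac{\alpha\rho}{1+\rho}.$$

Fix an integer $C\ge\max\{36,2/\delta\}$ so large that $\mathcal W=(\lambda_1,\ \lambda_2-6/\sqrt C\,]$ is nonempty. Let $k\to\infty$ and

$$M=k^C,\quad L=\log M,\quad p=kM,\quad d=\lceil\alpha kL\rceil,\quad n=k+d,\quad v=k/\rho,\quad \sigma=\sqrt n/p.$$

Split $[p]$ into clusters $\mathcal C_1,\dots,\mathcal C_k$ of size $M$. For $j\in\mathcal C_g$ set

$$X_j=\big(\sqrt n\,e_g,\ \sigma\xi_j/\sqrt v\big)\in\mathbb R^k\times\mathbb R^d,\qquad \xi_j\sim\mathcal N(0,I_d)\text{ independent}.$$

Let $\mathcal T$ be the family of sets with exactly one element in each cluster. The signal is $\beta^*=\mathbf 1_{S^*}$, with $S^*$ uniform on $\mathcal T$.

This assumption is in force throughout. It gives $\tau_1=1$, $\tau_0=1/p$, $n\asymp k\log p$ and $\|X_j\|^2=(1+o_P(1))n$, and the $\beta$-min condition of [11] holds. Posterior draws have norm about $\sqrt k$, so we measure errors on that scale. On the $\sqrt p$ scale used in [11], the zero vector would already be an accurate sample.

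We prove the following.

1. A swap Gibbs sampler converges to (1.1) in total variation after $O(\log p)$ sweeps from a uniform start (Theorem 2.3).
2. At times $t=\lambda L$ with $\lambda\notin[\lambda_1,\lambda_2]$, a linear-time formula approximates the drift to squared error $o_P(k)$. Running (1.2) with this formula still produces the wrong distribution (Proposition 3.3).
3. For $\lambda\in\mathcal W$ and the limiting posterior (1.3) below, no estimator of coordinate degree $o(k)$ approximates the drift asymptotically better than zero (Theorem 3.4).
4. For $\lambda\in\mathcal W$ and the posterior (1.1), no polynomial-time algorithm does so either, even if it is given $\beta^*$ (Theorem 3.7). Only this statement uses a hardness conjecture, Assumption 3.5.

### 1.1. Related Literature

The closest work is by Montanari and Vu [18]. They show, conditionally on an information-computation gap, that the drift can be intractable for a distribution that is trivial to sample, namely a random sparse rank-one matrix. For Gibbs measures and posteriors, Ghio et al. [7] predicted regimes in which Markov chains succeed and diffusions fail; see also [10]. Montanari and Vu point out that these comparisons had not been formalized, and they leave posteriors to future work. To our knowledge, ours is the first posterior with both a rapid mixing theorem and a computational lower bound for its drift.

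Other lower bounds address different questions. In [9] posterior sampling itself is hard, and [23] counts queries to a given score oracle. Ma and Schramm [17] show that Glauber dynamics can succeed despite disorder chaos, which rules out stable samplers. Recent spike-and-slab samplers [14, 16] work in regimes where the signal can be recovered.

Several of our tools are borrowed:

- The model (1.3) is a sparse superposition code [12].
- The mixing proof applies planting [1] and soft covering [22] to a whole Markov chain trajectory.
- Proposition 3.2 is an all-or-nothing transition of the kind found in [19].
- Low-degree estimation bounds were developed in [20, 21], and coordinate degree is studied in [15]. Conditioning was used in [2] to get sharp low-degree *detection* bounds for sparse regression.
- Negative spikes were linked to sparse regression in [5, 13], and our thinning step is related to the rejection kernels of [4].

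### 1.2. Notation & Outline

We write $\phi_s$ for the density of $\mathcal N(0,sI)$, $\gamma=\mathcal N(0,I_d)$, $\Xi=(\xi_1,\dots,\xi_p)$ and $\xi_S=\sum_{j\in S}\xi_j$. Implied constants may depend on $\alpha,\rho,\delta,C,\lambda$. "With high probability" means with probability $1-o(1)$. Algorithms use real arithmetic and can draw Gaussian variables.

Split $\epsilon=(\epsilon',\epsilon'')$ and $y=(y',\sigma w/\sqrt v)$, so that

$$y'=\sqrt n\,\mathbf 1+\sigma\epsilon',\qquad w=\xi_{S^*}+\sqrt v\,\epsilon''.$$

The conditional law of $S^*$ given the data is the *reduced posterior*

$$\mu(S)\propto\phi_v(w-\xi_S),\qquad S\in\mathcal T.\tag{1.3}$$

Let $\mathbb P$ be the law of $(w,\Xi)$, and let $\mathbb Q$ be the product of its two marginals. Under both, $w\sim\mathcal N(0,(k+v)I_d)$.

Section 2 treats Gibbs sampling and Section 3 treats Stochastic Localization. Both use the comparison between $\pi$ and $\mu$ in Proposition 4.1, which is proved independently in Section 4.

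## 2. Gibbs Sampler

Each cluster offers so many columns that a Gibbs update behaves like a draw from a continuous Gaussian law. We first make this precise for a general selection procedure, and then analyze the resulting Gaussian chain.

### 2.1. Planting a Trajectory

Let $w\sim\mathcal N(0,(k+v)I_d)$ and $x_1,\dots,x_N\in\mathbb R^d$ have a positive joint density, where $N\le M/2$. Give each index $i$ a label $g(i)\in[k]$. To *plant* a set $I\subset[N]$, choose distinct uniform positions $j_i\in\mathcal C_{g(i)}$ for $i\in I$, set $\xi_{j_i}=x_i$, and draw all other columns independently from $\gamma$.

Let $f_i$ be the density, relative to $\gamma$, of $x_i$ given $w,x_1,\dots,x_{i-1}$. Let $h_i$ be its density relative to $\gamma$ given $w$ and all the other $x_l$.

**Lemma 2.1.** *Suppose that $f_i$ does not depend on earlier variables with label $g(i)$, and that $\mathbb E\int h_i^2\,d\gamma\le\Lambda\le M$ for all $i$.*

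*(i) Planting $[N]$ instead of $I$ changes the law of $(w,\Xi,(j_i)_{i\in I})$ by at most $N\sqrt{\Lambda/M}$ in total variation.*

*(ii) Draw $(w,\Xi)\sim\mathbb Q$. Successively select $j_i\in\mathcal C_{g(i)}$ with probability proportional to $f_i(\xi_j)$, using the previously selected columns as $x_1,\dots,x_{i-1}$. The law of $(w,\Xi,(j_i)_{i\le N})$ is within $3N^2\sqrt{\Lambda/M}$ of the law obtained by planting $[N]$.*

*Proof.* By Jensen's inequality, the density $f$ of $x_i$ given $w$ and any subset of the other variables satisfies $\mathbb E\int f^2d\gamma\le\Lambda$.

(i) Remove the indices $i\notin I$ one at a time. Condition on $w$ and on the values and positions of the other variables still planted. The remaining $M'\ge M/2$ columns of cluster $g(i)$ have density $\frac1{M'}\sum_jf(\xi_j)$ relative to $\gamma^{\otimes M'}$. By Cauchy–Schwarz, this law is within $\frac12(\int f^2d\gamma/M')^{1/2}$ of $\gamma^{\otimes M'}$. Take expectations and sum over $i$.

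(ii) Let $Z_i=M^{-1}\sum_{j\in\mathcal C_{g(i)}}f_i(\xi_j)$. Let $\kappa\ge1-N^2/M$ be the probability that independent uniform positions are distinct. On distinct positions, the selection law and the planted law have densities

$$M^{-N}\prod_i f_i(\xi_{j_i})/Z_i\qquad\text{and}\qquad\kappa^{-1}M^{-N}\prod_if_i(\xi_{j_i})$$

relative to $\mathbb Q$ times counting measure. With expectations under the planted law, their distance is

$$\mathbb E\Big(1-\kappa\prod_iZ_i^{-1}\Big)_+\le\frac{N^2}M+\sum_i\mathbb E(Z_i-1)_+.$$

Given $w$ and the planted variables, the unplanted columns contribute to $Z_i$ a term of mean at most $1$ and variance at most $\int f_i^2d\gamma/M$. If $g(l)=g(i)$, the function $f_i$ does not involve $x_l$. Hence $\mathbb Ef_i(x_l)=\mathbb E\int f_ih_l\,d\gamma\le\Lambda$. It follows that $\mathbb E(Z_i-1)_+\le\sqrt{\Lambda/M}+N\Lambda/M$, which gives the claim. ∎

### 2.2. Mixing Guarantee for Posterior (1.1)

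Set $R=\lceil(1+\rho^2)\log p\rceil+1$.

> **Algorithm 2.1 (Swap Gibbs sampler).** Draw $S$ uniformly from $\mathcal T$. Repeat the following sweep $R$ times: for $g=1,\dots,k$, replace the element of $S$ in $\mathcal C_g$ by $j\in\mathcal C_g$, chosen with probability proportional to $\pi(z=(S\setminus\mathcal C_g)\cup\{j\}\mid y)$. Return $z=S$ and $\beta\sim\pi(\cdot\mid z,y)$.

The algorithm evaluates $pR$ Gaussian integrals of dimension $k$, so it runs in polynomial time.

Its continuous counterpart starts from $x_1^{(0)},\dots,x_k^{(0)}\sim\gamma$, independent of each other and of $w\sim\mathcal N(0,(k+v)I_d)$. In sweep $s\le R$ it draws

$$x_g^{(s)}\sim\mathcal N\Big(\frac r{1+v},\frac v{1+v}I_d\Big),\qquad r=w-\sum_{h<g}x_h^{(s)}-\sum_{h>g}x_h^{(s-1)}.\tag{2.1}$$

This update has density $\phi_v(r-x)/\phi_{1+v}(r)$ relative to $\gamma$.

**Lemma 2.2.** *The $N=k(R+1)$ variables $x_g^{(s)}$, labeled by $g$, satisfy the hypotheses of Lemma 2.1 with $\Lambda=M^{1/2+o(1)}$. Moreover, $(w,x^{(R)})$ is within $o(1)$ in total variation of $(\sum_g\bar x_g+\sqrt v\,\zeta,\ \bar x)$, where $\bar x_1,\dots,\bar x_k,\zeta\sim\gamma$ are independent.*

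*Proof.* The $d$ rows are i.i.d., so we consider one row, with $w\in\mathbb R$ and $x\in\mathbb R^k$. Given $w$, the chain (2.1) is the Gibbs sampler for the Gaussian law with mean $w\mathbf 1/(k+v)$ and precision $A=I+\mathbf 1\mathbf 1^\top/v$.

*Coupling.* With an independent standard normal $\zeta'$, put

$$\bar x^{(0)}=x^{(0)}+\frac{w-\mathbf 1^\top x^{(0)}-\sqrt v\,\zeta'}{k+v}\,\mathbf 1.$$

Given $w$, this vector has mean $w\mathbf 1/(k+v)$ and covariance $I-\mathbf 1\mathbf 1^\top/(k+v)=A^{-1}$, so it is stationary. Run both chains with the same noise, and set $u=\bar x-x$ and $\mathcal E(u)=u^\top Au$. Initially $\mathbb E\,\mathcal E(u)=2\rho$.

Updating coordinate $g$ minimizes $\mathcal E$ over $u_g$. If $u_g$ changes by $\eta_g$, then $\mathcal E$ drops by $A_{gg}\eta_g^2\ge\eta_g^2$. At the end of a sweep, $(Au)_g=v^{-1}\sum_{h>g}\eta_h$. Since $A\succeq I$,

$$\mathcal E(u^{(s)})\le\|Au^{(s)}\|^2\le\rho^2\|\eta\|^2\le\rho^2\big(\mathcal E(u^{(s-1)})-\mathcal E(u^{(s)})\big).$$

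Each sweep therefore multiplies $\mathcal E$ by at most $\rho^2/(1+\rho^2)$, and $\mathbb E\|u^{(R-1)}\|^2\le2\rho/p$.

By the chain rule, the KL divergence between the laws of the last sweep from the two states is

$$\sum_g\frac{\big(\sum_{h>g}u_h^{(R-1)}\big)^2}{2v(1+v)}\le\frac{\rho^2}2\|u^{(R-1)}\|^2.$$

Summed over rows, its expectation is at most $d\rho^3/p\to0$. Pinsker's inequality gives the second claim.

*Conditional densities.* Fix one variable. Let $V$ be its variance and $V_0$ its variance given $w$ and all the others.

In the stationary chain, $r$ has variance $1+v$. Cauchy–Schwarz gives $(\sum_{h\ne g}u_h)^2\le(1+v)\mathcal E(u)$. Thus in (2.1) we have $\mathbb Er^2\le(2+4\rho)(1+v)$, and

$$V\le1+\frac{1+4\rho}{1+v}\le1+\frac{\rho+4\rho^2}k.$$

The variable's own factor in the joint density contributes precision $1$ or $1+1/v$. It enters at most $k-1$ later updates, each contributing $1/(v(1+v))$. Hence

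$$1\le1/V_0\le1+(\rho+\rho^2)/k.$$

For $h=d\mathcal N(m,V_0)/d\mathcal N(0,1)$ one has

$$\int h^2\,d\mathcal N(0,1)=\frac{e^{m^2/(2-V_0)}}{\sqrt{V_0(2-V_0)}}.$$

Average over $m\sim\mathcal N(0,V-V_0)$ and multiply over rows to get

$$\mathbb E\int h_i^2d\gamma=\big[V_0(2+V_0-2V)\big]^{-d/2}\le M^{\alpha(2\rho+5\rho^2)+o(1)}\le M^{1/2+o(1)}.$$

Finally, $r$ in (2.1) involves no variable with label $g$. ∎

**Theorem 2.3 (Convergence of the Gibbs sampler).** *The total variation distance between the output law of Algorithm 2.1 and $\pi(\cdot\mid y)$ tends to zero in probability over the data. The same holds for the sampler run with $\mu$ in place of $\pi$. Moreover, $\|\mathbb P-\mathbb Q\|_{\rm TV}\to0$.*

*Proof.* Let $\hat\mu$ be the output law of the sampler for $\mu$. Under $\mathbb Q$, this sampler is the selection procedure of Lemma 2.1(ii) for the chain (2.1). Note that $N^2\sqrt{\Lambda/M}\le k^{-7+o(1)}$.

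Apply part (ii), then part (i) with $I$ the last sweep, then Lemma 2.2. This shows that $\mathbb Q\otimes\hat\mu$ is within $o(1)$ of the law obtained by planting $\bar x$, which is $\mathbb P\otimes\mu$. Taking marginals gives $\|\mathbb P-\mathbb Q\|_{\rm TV}\to0$. The triangle inequality then gives $\mathbb E_{\mathbb P}\|\hat\mu-\mu\|_{\rm TV}\to0$.

By Proposition 4.1(i), with high probability each of the $kR$ updates for $\pi$ is within $O(k^4/p)$ of the update for $\mu$. By Proposition 4.1(i) and (ii), $\mu$ is within $o_P(1)$ of $\pi(z\mid y)$. The final draw of $\beta$ is exact. ∎

## 3. Stochastic Localization Sampler

We now locate the time at which the exact drift becomes informative, and the later time at which efficient estimators catch up. Throughout, $t=\lambda L$ for a fixed $\lambda\ge0$. Drifts are evaluated at $\theta_t=t\beta+W_t$ with $\beta\sim\pi$, and we abbreviate $a=a(\theta_t,t)$.

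### 3.1. Preliminaries: The Exact Drift

In the *reduced experiment*, $S\sim\mu$, the observation is $\bar\theta_t=t\mathbf 1_S+W_t$, and the drift is $\bar a=\mathbb E[\mathbf 1_S\mid w,\Xi,\bar\theta_t]$. Equivalently, $S$ is uniform and $w=\xi_S+\sqrt v\,\zeta$ with $\zeta\sim\gamma$. Gaussian conditioning shows that, given $w$ and $S$,

$$\Xi=\frac{w\mathbf 1_S^\top}{k+v}+Z,\qquad\text{where $Z$ has i.i.d. rows }\mathcal N\Big(0,\ I_p-\frac{\mathbf 1_S\mathbf 1_S^\top}{k+v}\Big).\tag{3.1}$$

We couple $\beta$ and $S$ as in Proposition 4.1(iii), so that $\Delta=\mathbb E[\|\beta-\mathbf 1_S\|^2\mid X,y]=O_P(L/k)$.

**Lemma 3.1.** *The laws of $(X,y,S^*,S,\theta_t)$ and $(X,y,S^*,S,\bar\theta_t)$ are within $o(1)$ in total variation. The risks $\mathcal R=\mathbb E[\|a-\beta\|^2\mid X,y]$ and $\bar{\mathcal R}=\mathbb E[\|\bar a-\mathbf 1_S\|^2\mid X,y]$ differ by $o_P(k)$.*

*Proof.* Given the data, Pinsker's inequality bounds the distance by $e=\sqrt{t\Delta}/2=o_P(1)$. Applying the rule $\bar a$, whose norm is at most $\sqrt k$, to $\theta_t$ gives

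$$\sqrt{\mathcal R}\le(\bar{\mathcal R}+4ke)^{1/2}+\sqrt\Delta.$$

Applying the projection of $a$ onto the ball of radius $\sqrt k$ to $\bar\theta_t$ gives

$$\bar{\mathcal R}\le(\sqrt{\mathcal R}+\sqrt\Delta)^2+4ke.\qquad ∎$$

**Proposition 3.2 (All or nothing).** *Let $\mathrm{mmse}(t)=\mathbb E\bar{\mathcal R}$. If $\lambda>\lambda_1$, then $\mathrm{mmse}(t)=o(k)$ and $\|a-\beta\|^2=o_P(k)$. If $\lambda<\lambda_1$, then $\mathrm{mmse}(t)=k-o(k)$ and $\|a\|^2=o_P(k)$.*

*Proof.* Suppose $\lambda>\lambda_1$. Write $x_g$ and $t+\sqrt t\,G_g$ for the column and the observation at the element of $S$ in cluster $g$. For $I\subset[k]$ of size $i$, let $O_I$ be the sum of the posterior odds against $S$, given $(w,\Xi,\bar\theta_t)$, of all sets that differ from $S$ exactly in the clusters of $I$.

Averaging over the columns and observations outside $S$ bounds the conditional mean of $O_I$ by $e^{iL-\iota_I}$, where

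$$\iota_I=\frac d2\log\Big(1+\frac iv\Big)+\frac{it}2+\frac{\|\zeta_I\|^2-\|\zeta\|^2}2+\sqrt t\sum_{g\in I}G_g,\qquad\zeta_I=\frac{\sqrt v\,\zeta+\sum_{g\in I}x_g}{\sqrt{v+i}}\sim\gamma.$$

By the $\chi^2$ tail bound and a union bound over the $2^k$ sets, the last two terms are uniformly $O(k\sqrt L)$ with high probability. Concavity gives $\log(1+i/v)\ge(i/k)\log(1+\rho)$. Therefore

$$\iota_I-iL\ge(\lambda-\lambda_1)iL/2-O(k\sqrt L).$$

By Markov's inequality, the sum of $O_I$ over $|I|\ge kL^{-1/4}$ is $o_P(1)$. A posterior draw $S'$ thus satisfies $\mathrm{mmse}(t)=\mathbb E|S'\setminus S|=o(k)$. It also gives

$$H(S\mid w,\Xi,\bar\theta_t)\le H(S\mid S')\le k\log2+L\,\mathbb E|S'\setminus S|=o(kL).\tag{3.2}$$

Now let $\lambda<\lambda_1<\lambda'$. The Gaussian capacity bound gives

$$H(S\mid w,\Xi)\ge kL-\tfrac d2\log(1+\rho)=\lambda_1kL/2-O(1).$$

The I-MMSE identity [8] states that $I(S;\bar\theta_T\mid w,\Xi)=\frac12\int_0^T\mathrm{mmse}(s)\,ds$. Taking $T=\lambda'L$ and using (3.2),

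$$\int_0^{\lambda'L}(k-\mathrm{mmse}(s))\,ds\le(\lambda'-\lambda_1+o(1))kL.$$

The integrand is nonnegative and nondecreasing, so $(\lambda'-\lambda)(k-\mathrm{mmse}(t))\le(\lambda'-\lambda_1+o(1))k$. Let $\lambda'\downarrow\lambda_1$.

The claims about $a$ follow from Lemma 3.1 and the identity $\mathbb E[\|a\|^2\mid X,y]=\mathbb E[\|\beta\|^2\mid X,y]-\mathcal R$. ∎

### 3.2. Warm-up: A Drift from Marginal Correlations

For $j\in\mathcal C_g$, define

$$T_j=\theta_j+\frac{\langle w,\xi_j\rangle}{k+v},\qquad a^\circ_j(\theta)=\frac{e^{T_j}}{\sum_{l\in\mathcal C_g}e^{T_l}},$$

and put

$$\varsigma=t+\frac{\|w\|^2}{(k+v)^2}=(2+\lambda-\lambda_2+o_P(1))L.\tag{3.3}$$

Condition on $w$ and $S$ in the reduced experiment. By (3.1), the $T_j$ with $j\notin S$ are i.i.d. $\mathcal N(0,\varsigma)$. Each $T_j$ with $j\in S$ is Gaussian with mean $\varsigma$ and variance at most $\varsigma$.

**Proposition 3.3.** *If $\lambda\notin[\lambda_1,\lambda_2]$, then $\|a^\circ-a\|^2=o_P(k)$. Nevertheless, if (1.2) is run with drift $a^\circ$, then with high probability the law of $\lim_{t\to\infty}\theta_t/t$ is at $W_2$ distance at least $c\sqrt k$ from $\pi(\beta\mid y)$, for a constant $c>0$.*

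*Proof.* By Lemma 3.1 we may use the reduced experiment. Fix one cluster.

If $\lambda>\lambda_2$, the terms $e^{T_j}$ with $j\notin S$ sum to $O_P(e^{L+\varsigma/2})$. The term in $S$ is $e^{\varsigma-O_P(\sqrt L)}$, so its weight tends to one.

If $\lambda<\lambda_2$, then with high probability all $T_j$ in the cluster are at most $\sqrt{2\varsigma L}$. By binomial concentration, at least $e^{L-\varsigma/2-o(L)}$ of them exceed $\varsigma$. Every weight is therefore at most $\exp(-(\sqrt{2L}-\sqrt\varsigma)^2/2+o(L))\to0$.

The squared error in each cluster is bounded. Hence $\|a^\circ-\mathbf 1_S\|^2=o_P(k)$ in the first case and $\|a^\circ\|^2=o_P(k)$ in the second. Proposition 3.2 now gives the first claim.

For the second claim, note that $a^\circ$ is the exact drift for the law of $\mathbf 1_{S'}$, where $S'$ has probability proportional to $e^{\langle w,\xi_{S'}\rangle/(k+v)}$. This is therefore the law of the output.

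Apply Lemma 2.1(ii) to variables $x_g\sim\mathcal N(w/(k+v),I_d)$, $g\le k$, that are independent given $w$. Here $\Lambda=(1-2/(k+v))^{-d/2}\le M^{1/4+o(1)}$. Under $\mathbb Q$, and hence under $\mathbb P$,

$$\|w-\xi_{S'}\|^2=(1+o_P(1))\,d\Big(\frac{v^2}{k+v}+k\Big)=(1+o_P(1))\,dv\Big(1+\frac{\rho^2}{1+\rho}\Big).$$

In contrast, $\|w-\xi_S\|^2=(1+o_P(1))dv$ for $S\sim\mu$. Under every coupling, $\|\xi_S-\xi_{S'}\|\gtrsim k\sqrt L$ with high probability.

Gaussian concentration and a union bound give, simultaneously for all $M^{2k}$ pairs,

$$\|\xi_S-\xi_{S'}\|\le(\sqrt d+3\sqrt{kL})\,\|\mathbf 1_S-\mathbf 1_{S'}\|.$$

Thus $\|\mathbf 1_S-\mathbf 1_{S'}\|\gtrsim\sqrt k$ with high probability. Since $\Delta=o_P(1)$, the claim follows. ∎

### 3.3. Mean Computation: Low Coordinate Degree

In the reduced experiment, let $U_j=(\xi_j,\bar\theta_{t,j})$. For $j\notin S$ these pairs are i.i.d. with law $\Gamma_0=\gamma\otimes\mathcal N(0,t)$. Write $\Gamma=\Gamma_0^{\otimes p}$.

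An estimator has *coordinate degree* at most $D$ if, for each $w$, each of its entries is a sum of functions in $L^2(\Gamma)$ that depend on at most $D$ of the pairs $U_j$. The class contains all polynomials of degree $D$ in $(\Xi,\bar\theta_t)$, with arbitrary dependence on $w$.

For $\lambda>\lambda_2$, the rule $\mathbf 1\{T_j>\sqrt{2\varsigma L}\}$ has mean squared error $o(k)$ by Gaussian tail bounds, so degree one suffices. Inside the window, degree of order $k$ is necessary.

**Theorem 3.4 (Unconditional lower bound).** *Let $\lambda\in\mathcal W$ and $1\le D=o(k)$. In the reduced experiment, every estimator $\hat a(w,\Xi,\bar\theta_t)$ of coordinate degree at most $D$ satisfies*

$$\mathbb E\|\hat a-\bar a\|^2\ge(1-o(1))k,\qquad\text{whereas}\qquad\mathbb E\|\bar a\|^2=(1-o(1))k.$$

*Proof.* We truncate the planted likelihood ratio, compare second moments with those under $\Gamma$, and then bound the correlation with $\mathbf 1_S$.

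*Step 1: truncation.* Let $F$ be the density, given $w$ and relative to $\Gamma_0^{\otimes k}$, of the $k$ pairs indexed by $S$. In the notation of Proposition 3.2, its marginal on a set $I\subset[k]$ of size $i$ is

$$F_I=\frac{\phi_{k+v-i}(w-\sum_{g\in I}x_g)}{\phi_{k+v}(w)}\prod_{g\in I}e^{t/2+\sqrt t\,G_g}.$$

Put $r^2=i/(k+v)$. Each row contributes $-\frac12\log(1-r^2)+\frac12(Y_1^2-Y_2^2)$ to $\log F_I$, where $Y_1,Y_2$ are standard normals with correlation $\sqrt{1-r^2}$. Factoring the difference of squares shows that the last term is $r$ times a product of two independent standard normals. For $s=C^{-1/2}$ and $1\le i\le2D$, it follows that

$$\mathbb EF_I^s=e^{its(1+s)/2}\big[(1-r^2)^s(1-s^2r^2)\big]^{-d/2}=\exp\Big(\tfrac12\,is(1+s)(2+\lambda-\lambda_2+o(1))L\Big).$$

Set $K=M/k^3$. Since $\lambda_2-\lambda\ge6s$, Markov's inequality gives

$$\Pr(F_I>K^i)\le\exp\big(isL(-2s+3/C+o(1))\big)\le k^{-(3/2-o(1))i}.$$

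There are at most $k^i$ sets of size $i$. Hence the event $E=\{F_I\le K^{|I|}\text{ for all }|I|\le2D\}$ has probability $1-o(1)$.

In Steps 2 and 3, fix $w$ with $\Pr(E\mid w)\ge1/2$. Let $\tilde F=F\mathbf 1_E$. Its marginals satisfy $0\le\tilde F_I\le K^{|I|}$ for $|I|\le2D$. Its Hoeffding components are

$$\psi_I=\sum_{I'\subset I}(-1)^{|I\setminus I'|}\tilde F_{I'}.$$

For $|I|\le2D$ we have $|\psi_I|\le(2K)^{|I|}$. For $I_0\subset I$, integrating $|\psi_I|$ over the variables in $I\setminus I_0$ gives at most $2^{|I|}K^{|I_0|}$. Consequently

$$\int\psi_I^2\,d\Gamma_0^{\otimes(I\setminus I_0)}\le4^{|I|}K^{|I|+|I_0|}.\tag{3.4}$$

Call $J\subset[p]$ *admissible* if it meets each cluster at most once, and write $\psi_J$ for the corresponding component evaluated at $(U_j)_{j\in J}$. The law of $U$ restricted to $E$ has density $\sum_{J\text{ admissible}}M^{-|J|}\psi_J$ relative to $\Gamma$.

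*Step 2: second moments.* Let $f=\sum_{|A|\le D}f_A$ be the Hoeffding decomposition under $\Gamma$ of a scalar function with $\|f\|_\Gamma=1$. Set $n_B^2=\sum_{A\supset B}\|f_A\|_\Gamma^2$. Then $\sum_{|B|=b}n_B^2\le\binom Db\le k^b$.

For fixed $J$ and $B\subset J$, let $f^B=\sum_{A\cap J=B}f_A$. The expectation $\mathbb E_\Gamma[\psi_Jf^Bf^{B'}]$ vanishes unless $B\cup B'=J$ and $|B|,|B'|\le D$.

In that case, condition on the variables in $B\cap B'$ and those outside $J$. Then $f^B$ and $f^{B'}$ are independent. Apply Cauchy–Schwarz with (3.4), and then Cauchy–Schwarz over the conditioned variables, to get

$$|\mathbb E_\Gamma[\psi_Jf^Bf^{B'}]|\le(4K)^{(|B|+|B'|)/2}\,n_Bn_{B'}.$$

For $b,b'\le D$, consider the matrix $(M^{-|B\cup B'|})$ indexed by $|B|=b$ and $|B'|=b'$. Each element of $B'$ either lies in $B$ or costs a factor $1/M$. The row sums are thus at most $M^{-b}(b+p/M)^{b'}\le M^{-b}(2k)^{b'}$, and the column sums are at most $M^{-b'}(2k)^b$. By Schur's test, the operator norm is at most $(2k/M)^{(b+b')/2}$. Therefore

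$$\sum_{J\ne\emptyset}M^{-|J|}|\mathbb E_\Gamma[\psi_Jf^2]|\le\sum_{b+b'\ge1}\Big(\frac{8Kk^2}M\Big)^{(b+b')/2}=O(k^{-1/2}).$$

Since $\psi_\emptyset=\Pr(E\mid w)\ge1/2$, every $f$ of coordinate degree at most $D$ satisfies, for large $k$,

$$\mathbb E[f^2\mid w]\ge\mathbb E[f^2\mathbf 1_E\mid w]\ge\tfrac14\|f\|_\Gamma^2.\tag{3.5}$$

*Step 3: correlation.* For each $j$,

$$\mathbb E[\hat a_j\mathbf 1\{j\in S\}\mathbf 1_E\mid w]=\sum_{\substack{|J|\le D\\ J\cup\{j\}\text{ admissible}}}M^{-|J\cup\{j\}|}\,\mathbb E_\Gamma[\psi_J\hat a_j].$$

The $\psi_J$ are orthogonal, and $\|\psi_J\|_\Gamma^2\le(4K)^{|J|}$ by (3.4). The right side is therefore at most

$$\frac{\|\hat a_j\|_\Gamma}M\Big[(1+4K)\sum_{i\ge0}\Big(\frac{4Kp}{M^2}\Big)^i\Big]^{1/2}=O\Big(\frac{\sqrt K}M\Big)\|\hat a_j\|_\Gamma.$$

Sum over $j$ and use (3.5) together with $pK/M^2=k^{-2}$:

$$\mathbb E[\langle\hat a,\mathbf 1_S\rangle\mathbf 1_E\mid w]\le O(1/k)\,\mathbb E[\|\hat a\|^2\mid w]^{1/2}.$$

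The event that $E$ fails or $\Pr(E\mid w)<1/2$ has probability $o(1)$. Applying Cauchy–Schwarz on that event, we obtain

$$\mathbb E\langle\hat a,\mathbf 1_S\rangle\le o(\sqrt k)\,(\mathbb E\|\hat a\|^2)^{1/2}.$$

Hence $\mathbb E\|\hat a-\mathbf 1_S\|^2\ge k-o(k)$. Finally, $\mathbb E\|\hat a-\bar a\|^2=\mathbb E\|\hat a-\mathbf 1_S\|^2-\mathrm{mmse}(t)$ and $\mathbb E\|\bar a\|^2=k-\mathrm{mmse}(t)$. Proposition 3.2 completes the proof. ∎

### 3.4. Mean Computation: Polynomial Time

To cover all efficient algorithms and the posterior (1.1) itself, we use the following conjecture.

**Assumption 3.5 (Partite negative-spike sparse PCA).** Split $k^3$ coordinates into $k$ groups of size $m=k^2$, and let $S$ contain one uniform coordinate from each group. For fixed $\vartheta\in(0,1)$ and $N=O(k\log k)$, every randomized polynomial-time test has advantage $o(1)$ in distinguishing $N$ samples of $\mathcal N(0,I-\vartheta\mathbf 1_S\mathbf 1_S^\top/k)$ from $N$ samples of $\mathcal N(0,I)$.

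**Remark 3.6.** Without groups, about $k^2$ samples are conjectured to be necessary [5, 13]. The grouped version has low-degree evidence of the same kind.

By [3], the squared norm of the degree-$k$ likelihood ratio is the expectation of the Taylor polynomial of $(1-x)^{-N/2}$ of order $\lfloor k/2\rfloor$, evaluated at $x=\vartheta^2\ell^2/k^2$. Here $\ell\sim\mathrm{Bin}(k,1/m)$ is the overlap of two independent supports. For $N\ge k$, this polynomial is at most

$$\sum_{i\le k/2}\frac{(N\ell^2/k^2)^i}{i!}\le e^{\ell\sqrt{2N/k}}.$$

Its expectation is at most $\exp(k^{-1}e^{\sqrt{2N/k}})=1+o(1)$.

**Theorem 3.7 (Lower bound for efficient drifts).** *Under Assumption 3.5, let $\lambda\in\mathcal W$. Every randomized polynomial-time estimator $\hat a(X,y,\beta^*,\theta_t)$ of the drift of (1.1) satisfies*

$$\|\hat a-a\|^2\ge(1-o_P(1))k,\qquad\text{whereas}\qquad\|a\|^2=(1+o_P(1))k.$$

*Proof.* By Proposition 3.2, $\|a-\mathbf 1_S\|^2=o_P(k)$. It therefore suffices to show, for every $\eta>0$, that the event

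$$\langle\hat a,\mathbf 1_S\rangle>\eta\sqrt k\,\|\hat a\|\tag{3.6}$$

has probability $o(1)$. By Lemma 3.1 we may replace $\theta_t$ with $\bar\theta_t$. We simulate the reduced experiment from a sparse PCA instance with $\vartheta=k/(k+v)=\rho/(1+\rho)$ and $2d$ samples, arranged as two $d\times km$ matrices $Z,Z'$.

*Simulation.* Draw $w\sim\mathcal N(0,(k+v)I_d)$. Let

$$\Gamma_1=\mathcal N(w/(k+v),I_d)\otimes\mathcal N(t,t),\qquad h=\frac{d\Gamma_1}{d\Gamma_0}=e^{T-\varsigma/2},\qquad \kappa=\frac{2m}M.$$

Let $\Gamma_2$ be the probability measure proportional to $(1-\kappa h\mathbf 1\{\kappa h\le1\})\Gamma_0$. It can be sampled by rejection, with acceptance probability at least $1-\kappa$. For each group, do the following.

1. Draw $N_g\sim\mathrm{Bin}(M-1,\kappa)$, and abort if $N_g<m$.
2. Add $w/(k+v)$ to each of the group's $m$ columns of $Z$, and pair each with an independent $\mathcal N(t,t)$ variable. Append $N_g+1-m$ independent draws from $\Gamma_1$.
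3. Discard the pairs with $\kappa h>1$. Fill the cluster to size $M$ with draws from $\Gamma_2$, and shuffle it uniformly.

*Correctness.* Suppose the spike is present. By (3.1), the $k$ planted pairs in step 2 have the correct joint law with $w$. The other pairs in step 2 are independent draws from $\Gamma_1$.

Consider the idealized procedure that never aborts, always keeps the planted pairs, and uses $N_g$ independent draws from $\Gamma_1$. Each of the other $M-1$ slots then independently receives a draw from $\Gamma_1$ with probability $\kappa$. It receives a draw from $\Gamma_2$ if no such draw was made or the draw was discarded. Its law is

$$\kappa h\mathbf 1\{\kappa h\le1\}\Gamma_0+(1-\kappa h\mathbf 1\{\kappa h\le1\})\Gamma_0=\Gamma_0,$$

as required.

The actual procedure aborts with probability at most $ke^{-\Omega(m)}$. At a planted pair, given $w$, the variable $\log h$ is Gaussian with mean $\varsigma/2$ and variance at most $\varsigma$. By (3.3), with high probability $\varsigma\le2L$ and

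$$\log(1/\kappa)-\varsigma/2\ge\big(3/\sqrt C-2/C-o(1)\big)L\ge\tfrac52L/\sqrt C.$$

For such $w$, each planted pair is discarded with probability at most $e^{-25L/(16C)}\le k^{-3/2}$. Hence the simulated $(w,\Xi,\bar\theta_t,S)$ is within $o(1)$ of the reduced experiment.

Draw $y'$ independently and form $X,y$. Given these data, $S^*$ has law $\mu$ and is independent of $(S,\bar\theta_t)$. We can therefore generate $\beta^*$ with the Gibbs sampler of Theorem 2.3, at a further cost of $o(1)$ in total variation.

*The test.* Run $\hat a$. Let $u\in\mathbb R^{km}$ collect its entries at the positions of the input columns, with zeros for discarded columns. Declare a spike if the simulation did not abort and

$$\|Z'u\|^2<(1-\vartheta\eta^2/2)\,d\,\|u\|^2.$$

Without a spike, $Z'$ is independent of $u$ and this has probability $o(1)$. With a spike, on the event (3.6), the entries of $Z'u$ are conditionally i.i.d. centered Gaussians of variance at most $(1-\vartheta\eta^2)\|u\|^2$. The test then declares a spike with probability $1-o(1)$.

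Its advantage is thus at least the probability of (3.6) minus $o(1)$. Assumption 3.5 forces that probability to vanish. ∎

**Remark 3.8.** By Fatou's lemma, any efficient drift has $\int\mathbb E\|\hat a-a\|^2dt\gtrsim k\log p$ under Assumption 3.5. Guarantees based on Girsanov's theorem need this integral to be small. The lower bound has to concern approximation of the mean: as noted in [18], a "drift" that ignores $\theta_t$ and returns a previously drawn sample produces the correct output.

## 4. Statistical Properties of Posterior (1.1)

It remains to justify the reduced posterior. The first $k$ rows force each cluster to carry total coefficient close to one, and the prior makes additional columns unlikely.

**Proposition 4.1.**

*(i) With high probability, $\pi(z=S\mid z\in\mathcal T,y)=(1+O(k^4/p))\,\mu(S)$ uniformly in $S\in\mathcal T$.*

*(ii) $\mathbb E_\pi[(k+\|\beta_z\|^2)\mathbf 1\{z\notin\mathcal T\}]=O_P(L/k)$.*

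*(iii) There is a coupling of $\beta\sim\pi$ and $S\sim\mu$ with $\mathbb E[\|\beta-\mathbf 1_S\|^2\mid X,y]=O_P(L/k)$.*

*Proof.* We work on the event

$$\|\epsilon'\|\le k,\qquad\|w\|\le k^2,\qquad\sup_{s>0}\phi_s(w)\le L\,\phi_{k+v}(w),\qquad\max_j\|\xi_j\|\le k.\tag{4.1}$$

It has high probability. For the third condition, the logarithm of the ratio is $\frac d2(\chi-1-\log\chi)=O_P(1)$, where $\chi=\|w\|^2/(d(k+v))$. The other three follow from Gaussian tail bounds.

Let $\omega=p^{-1-\delta}$, and let $b_g$ be the sum of the active coefficients in cluster $g$. Given $z$, the inactive coefficients are independent $\mathcal N(0,p^{-2})$. The pair $(z,\beta_z)$ has unnormalized density

$$\omega^{|z|}\,\phi_1(\beta_z)\,\phi_{\sigma^2}(y'-\sqrt n\,b)\,\phi_v(w-\Xi_z\beta_z).\tag{4.2}$$

Put $h_{g,s}=\phi_{\sigma^2+ns}(y'_g)$ and $W_0=\omega^k\prod_gh_{g,1}$.

(i) The mass of $z=S$ under (4.2) is $W_0\int\phi_v(w-\Xi_Sb)\,\nu(db)$, where

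$$\nu=\mathcal N\Big(\frac{\mathbf 1+\epsilon'/p}{1+p^{-2}},\ \frac{I_k}{1+p^2}\Big).$$

Under $\nu$, the vector $p(b-\mathbf 1)$ is Gaussian, with mean of norm at most $2k$ and covariance at most $I_k$. Let $r_S(b)=\phi_v(w-\Xi_Sb)/\phi_v(w-\xi_S)$. Since $\|w-\xi_S\|\le2k^2$ and $\|\Xi_S\|_{\rm op}\le k^{3/2}$,

$$|\log r_S(b)|\lesssim k^{5/2}\|b-\mathbf 1\|+k^2\|b-\mathbf 1\|^2.$$

Thus $\|r_S-1\|_{L^2(\nu)}=O(k^4/p)$ uniformly in $S$. This proves (i), and it also gives

$$\mathbb E_\pi[\|\beta_S-\mathbf 1\|^2\mid z=S]=O(k^2/p^2).\tag{4.3}$$

The total mass of $\mathcal T$ under (4.2) is

$$(1+o(1))\,W_0\sum_S\phi_v(w-\xi_S)=(1+o(1))\,W_0M^k\phi_{k+v}(w)\,\frac{d\mathbb P}{d\mathbb Q}.\tag{4.4}$$

(ii) Let $\mathcal B$ be the integral of $k+\|\beta_z\|^2$ against (4.2) over $z\notin\mathcal T$. Fix $w,y'$ satisfying (4.1) and average over $\Xi$ under $\mathbb Q$. The last factor in (4.2) becomes $\phi_{v+\|\beta_z\|^2}(w)\le L\phi_{k+v}(w)$.

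The remaining factors separate over clusters. A cluster with $s$ specified active columns has mass $\omega^sh_{g,s}$. Its active coefficients have conditional second moment at most $s+y_g'^2/n\le s+2$. Also $3k+\sum_gs_g\le4k\prod_g\max(1,s_g)$. Therefore

$$\frac{\mathbb E_{\mathbb Q}[\mathcal B\mid w,y']}{W_0M^k\phi_{k+v}(w)}\le4kL\Big[\prod_g\Big(1+\sum_{s\ne1}\max(1,s)\binom Ms\frac{\omega^sh_{g,s}}{M\omega\, h_{g,1}}\Big)-1\Big].$$

Since $y_g'^2/n\in[1/2,2]$, we have $h_{g,s}\le e\,h_{g,1}$ for $s\ge2$, and $h_{g,0}\le\sqrt{1+p^2}\,e^{1-p^2/4}h_{g,1}$. Each inner sum is thus $O(M\omega)=O(p^{-\delta}/k)$. The right side is $O(kLp^{-\delta})$, which is $O(L/k)$ because $C\delta\ge2$.

The quantity in (ii) is at most $\mathcal B$ divided by (4.4). When we take its $\mathbb P$-expectation on the event (4.1), the factor $d\mathbb P/d\mathbb Q$ cancels and we obtain $O(L/k)$. Markov's inequality proves (ii).

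(iii) Conditionally on $z\in\mathcal T$, couple $z$ and $S$ maximally. Otherwise draw $S\sim\mu$ independently. The contributions to the mean squared distance are:

- $O(1/p)$ from the inactive coefficients;
- $O(k^2/p^2)$ from the active coefficients when $z\in\mathcal T$, by (4.3);
- $O(k^5/p)$ from the event $z\in\mathcal T$, $z\ne S$, by (i);
- $O_P(L/k)$ from the event $z\notin\mathcal T$, by (ii). ∎

## 5. Discussion

Stochastic Localization replaces one sampling problem by a family of estimation problems, and the example shows how this family can contain hard instances when the target is easy. At time zero the posterior is spread over many models, and the Gibbs sampler moves freely among them. The observation $\theta_t$ essentially singles out one model at time $\lambda_1L$, while marginal correlations reveal it only at time $\lambda_2L$. Collinearity serves to fix the coefficients and the cluster structure. The reduced model has an i.i.d. Gaussian design, so the barrier is not a matter of numerical conditioning.

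The result has limits. The exponent $C$ is very large, about $2\times10^5$ for $\rho=1$ and $\alpha=1/14$, and we have not tried to optimize it. The mixing theorem concerns swap moves and does not cover the sampler in [11] that alternates between $\beta$ and $z$. The lower bounds concern the isotropic process (1.2). We leave open whether every anisotropic localization scheme can be obstructed on a single posterior for which Gibbs sampling is fast.
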